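# Random Token Order Is Minimax Optimal for Guidance with Imperfect Process Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A masked diffusion model can be steered toward a reward-tilted distribution by reweighting each token with a process reward. Learned process rewards are inexact, and an error $\varepsilon$ per step can cost $\varepsilon^2L$ in KL divergence over $L$ tokens. We determine, up to logarithmic factors, how much of this cost the token order can remove. For every host with consistent conditionals and every reward, the usual guided decoder run in uniformly random order has terminal KL error $\widetilde O(\varepsilon^2\sqrt L+\varepsilon^4L)$, in both directions. On vocabularies of size at least $2L$, no adaptive or randomized order improves either term. Every deterministic order, including left-to-right and confidence order, has worst-case error $\Theta(\varepsilon^2L)$. The tolerable process-reward error therefore rises from $L^{-1/2}$ to $L^{-1/4}$, with no extra model calls, particles, or remasking. Averaging guided logits over earlier steps gives forward KL $\widetilde O(\varepsilon\sqrt L)$ even for constant $\varepsilon$. For bounded rewards, a controller that only chooses which provisional token to commit reproduces the random-order decoder, up to a number of edits independent of $L$.

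## 1 Introduction

Masked diffusion models can generate tokens in any order, and the choice affects sample quality [1]. DPRM [2] ties this choice to terminal reward. It tilts the host's trajectory law and uses the resulting process reward to rank positions. Its analysis leaves two gaps. Error in the estimated process reward is controlled for one decision, but is not propagated to the output distribution. Also, when tokens are sampled, its ordering policy need not reach the tilted distribution.

The first gap is an instance of a general obstacle. If each guided step has logit error $\varepsilon$, the chain rule bounds the terminal KL error by $\varepsilon^2L/2$. Rohatgi et al. [3] show that this accumulation does occur in left-to-right decoding. The known remedies spend more computation: backtracking takes order $L^2$ steps [3, 4], and particle filtering uses order $L$ trajectories [5]. A masked model has one further resource, which costs nothing:

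*can token order stop process-reward errors from accumulating, and which order does this best?*

We show that uniformly random order is best, and that it reduces the effective horizon from $L$ to about $\sqrt L$. The bound assumes no independence, mixing, or smoothness of the host or the reward.

The reason is that a process reward is a function of the partial sequence, and a partial sequence does not record which token arrived last. Under a deterministic order, the last token can be recovered from the state, so the error can bias it at every step. Under random order, the error can single out that token only where the conditional law of the remaining tokens changes sharply. Entropy allows about $\sqrt L$ such changes. An analysis of trajectories cannot detect this effect, because the trajectory KL remains of order $\varepsilon^2L$ in every order.

We also address the second gap. A controller that sees the host's provisional tokens can simulate our decoder on all but the last few positions, without changing the token sampler.

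## 2 Random Order as a Plug-in Decoder

### 2.1 A Generic View of Guidance and Order

The host is a distribution $p$ on $\mathcal V^L$, with $|\mathcal V|=V\ge2$. A *state* $z$ is a partially masked sequence, and $z^{i,y}$ is $z$ with token $y$ written at masked position $i$. One denoiser call returns the conditional marginals $p_i(\cdot\mid z)$.

For a reward $R$ and inverse temperature $\beta>0$, define
$$q(x)\propto p(x)e^{\beta R(x)},\qquad h(z)=\mathbb E_p[e^{\beta R(X)}\mid z].$$
The target is $q$, and $\beta^{-1}\log h$ is the process reward. Bayes' rule gives $q_i(y\mid z)\propto p_i(y\mid z)h(z^{i,y})$.

An estimate $\hat h$ is *$\varepsilon$-accurate* if $\delta=\log(\hat h/h)$ satisfies $|\delta(z)|\le\varepsilon$ at every state of positive probability. This is the error model of [3, 4]. Throughout, $0<\varepsilon\le1$. The *guided kernel* [6] is
$$\hat q_i(y\mid z)\ \propto\ p_i(y\mid z)\,\hat h(z^{i,y})\ \propto\ q_i(y\mid z)\,e^{\delta(z^{i,y})}.\tag{1}$$

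An *ordering policy* chooses the next masked position, after which the token is drawn from (1). The policy may be randomized and may depend on the history and on $p,R,\hat h$. It does not see the token about to be drawn. Left-to-right order is a deterministic policy, as are top-probability, margin, and entropy order with fixed tie-breaking.

We write $\nu$ for the law of the completed sequence. The quantity $\mathrm{KL}(\nu\|q)/\beta$ is exactly the regret of $\nu$ for the objective $\mathbb E_\nu R-\mathrm{KL}(\nu\|p)/\beta$.

### 2.2 Three random-order decoders

**Plain decoder.** Draw a uniform permutation $\sigma$. Starting from the fully masked state $Z_0$, obtain $Z_t$ by filling position $\sigma_t$ with a draw from $\hat q_{\sigma_t}(\cdot\mid Z_{t-1})$.

**Averaged decoder.** Split the steps into blocks of length $k=\lfloor\varepsilon\sqrt{L/\log V}\rfloor$. Use the plain decoder in the first block, or throughout if $k=0$. When $s$ is a multiple of $k$ and $s+k<t\le s+2k$, draw the token from
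$$\pi_t(y)\ \propto\ \prod_{u=0}^{k-1}\hat q_{\sigma_t}(y\mid Z_{s+u})^{1/k}.$$

**Order-only decoder.** Let $B$ bound every ratio $\hat q_i(y\mid z)/p_i(y\mid z)$. For $R\in[0,1]$, one may take $B=e^{\beta+2\varepsilon}$. At each step the host draws fresh independent provisional tokens $Y_i\sim p_i(\cdot\mid z)$. Scan the masked positions in random order, accepting position $i$ with probability $\hat q_i(Y_i\mid z)/(Bp_i(Y_i\mid z))$. Commit the first accepted token, or any provisional token if none is accepted.

**Computational cost.** Each decoder makes $L$ denoiser calls. Per step, the plain decoder evaluates (1) at one position, the averaged decoder at $O(k)$ positions, and the order-only decoder at no more than $B$ positions on average.

## 3 Theory and Implications

Logarithms are natural, and $\lesssim$ hides universal constants. Set
$$\ell=2+\log L,\qquad \Phi=\ell^2\varepsilon^2\sqrt{L\log V}+\ell^3\varepsilon^4L\log V.$$
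The table summarizes the main result, omitting powers of $\log L$ and $\log V$. All proofs are in Appendix C.

| Ordering policy | Worst-case terminal KL | Tolerable $\varepsilon$ |
|---|---|---|
| Any deterministic policy | $\varepsilon^2L$ | $L^{-1/2}$ |
| Uniformly random order | at most $\varepsilon^2\sqrt L+\varepsilon^4L$ | at least $L^{-1/4}$ |
| Any policy, $V\ge2L$ | at least $\varepsilon^2\sqrt L+\varepsilon^4L$ | at most $L^{-1/4}$ |

**Random order suppresses process-reward error.**

**Theorem 3.1 (Upper bound).** *For every host, reward, and $\varepsilon$-accurate estimate, the plain decoder satisfies*
$$\mathrm{KL}(\nu\|q)+\mathrm{KL}(q\|\nu)\lesssim\Phi,\qquad \mathrm{TV}(\nu,q)\lesssim\ell\,\varepsilon\,(L\log V)^{1/4}.$$

**No order does better.** The hard instances below do not depend on the policy. In particular, they defeat policies that know the reward exactly.

**Theorem 3.2 (Lower bounds).**

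*(a) There is a binary instance with $\varepsilon$-accurate $\hat h$ on which every deterministic policy has both KL divergences $\gtrsim\varepsilon^2L$, and $\mathrm{TV}(\nu,q)\gtrsim\min\{1,\varepsilon\sqrt L\}$.*

*(b) On the same instance, every policy has both KL divergences $\gtrsim\varepsilon^4L$.*

*(c) For all large $L$ and $V\ge2L$, there is an instance with $R\in[0,1]$, $\beta=\log3$, and $\varepsilon$-accurate $\hat h$ on which every policy has*
$$\mathrm{TV}(\nu,q)\gtrsim\min\{1,\ \varepsilon(L/\log L)^{1/4}\}.$$

*Consequently, for $2L\le V\le\mathrm{poly}(L)$ and either direction of KL,*
$$\inf_{\text{policies}}\ \sup_{p,R,\hat h}\ \mathrm{KL}=\widetilde\Theta\big(\varepsilon^2\sqrt L+\varepsilon^4L\big).$$

**Accuracy is needed only on typical states.** Other errors, such as denoiser error, can be charged under the masks of the exact random-order process.

**Proposition 3.3.** *Run the plain decoder with arbitrary kernels $\tilde q_i(\cdot\mid z)$, and let $\tilde\nu$ be its output law. For any $\varepsilon$-accurate $\hat h$,*
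$$\mathrm{TV}(\tilde\nu,q)^2\lesssim\Phi+\sum_{t=1}^L\mathbb E\,\mathrm{KL}\big(\hat q_{\sigma_t}(\cdot\mid Z_{t-1})\,\big\|\,\tilde q_{\sigma_t}(\cdot\mid Z_{t-1})\big),$$
*where $Z_t$ reveals a sample from $q$ in uniformly random order.*

For example, if $\delta$ is unbounded, define $\hat q$ by clipping it at $\pm\varepsilon$. With $x=(|\delta(Z_t)|-\varepsilon)_+$, the $t$-th summand is $\lesssim\mathbb E[e^x-1-x]$. Sub-Gaussian errors therefore cost only further logarithmic factors.

**Constant error.** Averaging removes the term linear in $L$ from the forward KL.

**Theorem 3.4.** *The averaged decoder satisfies $\mathrm{KL}(q\|\nu)\lesssim\ell^2\varepsilon\sqrt{L\log V}$.*

A process reward accurate only to a constant factor thus gives excess log-loss $\widetilde O(L^{-1/2})$ per token in one pass.

**Order alone suffices.** With host tokens, a policy that chooses positions before seeing their tokens always outputs $p$ [7, Lemma C.3]. Access to the provisional tokens removes this restriction almost entirely.

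**Corollary 3.5.** *The output $\tilde X$ of the order-only decoder can be coupled with $X\sim q$ so that, for every integer $m\ge1$,*
$$\Pr(\tilde X\text{ and }X\text{ differ in at least }m\text{ positions})\le Be^{-m/B}+O\big(\ell\varepsilon(L\log V)^{1/4}\big).$$

Some edits are unavoidable. The last step offers only one candidate, so on a host of uniform bits no order-only controller can bias the parity of the output.

## 4 Conclusion, Limitation and Future Work

Token order determines how fast process-reward errors accumulate. For the standard guided kernel, deterministic orders attain the chain-rule bound, while uniformly random order attains the smaller minimax rate.

The results isolate reward error, and we report no experiments. They concern hosts whose conditionals come from one joint law. Trained denoisers run at low temperature violate this assumption, and uniform order can then lose substantial accuracy [7]. Proposition 3.3 accounts for that error but does not reduce it.

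Three questions remain. The $\sqrt L$ lower bound uses $V\ge2L$, so the rate for a fixed vocabulary is open. The averaged decoder may leave the support of $q$, and we bound only its forward KL. Finally, our minimax result fixes the kernel (1); we do not determine the best rate over all one-pass token rules.

## Appendix A: Supplement Roadmap

Appendix B discusses earlier work, and Appendix C contains the proofs. The central estimate is Lemma C.1.

| Result | Proof route | Section |
|---|---|---|
| Forgetting lemma | Symmetrize over the last position; bound cross terms by mutual information | C.2 |
| Theorem 3.1, Proposition 3.3 | Apply the lemma within blocks and the chain rule across blocks | C.3 |
| Theorem 3.2 | A parity error, and a host that reveals about $\sqrt L$ hidden signs in every order | C.4 |
| Theorem 3.4 | Use the lemma to decorrelate errors at different steps | C.5 |
| Corollary 3.5 | Rejection sampling across positions | C.6 |

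## Appendix B: Extended Related Work

**Imperfect process rewards.** The closest work is [3], whose Section 3 proves an $\varepsilon\sqrt L$ total-variation lower bound for left-to-right guidance. Theorem 3.2(a) extends that example to all deterministic orders. For a single guided pass, Zhu and Lu [8] prove an $O(\varepsilon L)$ total-variation bound under a Bellman-error condition. Backtracking [3, 4], which builds on [9], and particle filtering [5] reach arbitrary accuracy at greater cost. The quadratic bound of [4] for masked models comes from comparison with fixed-order chains and has the same dependence on $L$. We know of no earlier general one-pass bound below the chain-rule rate.

**Order and commitment.** Averaging over orders has been used to improve sequence scoring [10], and randomizing the order to increase diversity [7]. Steering through the commitment decision is studied in [2, 11].

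**Proof techniques.** The entropy telescoping in (2) is the pinning argument of [12, 13]. It is used for parallel sampling in [14, 15], and the scale $\sqrt L$ appears in [15]. Hiding one biased token among many is analogous to amplification by shuffling [16]. The cross-term expansion in Lemma C.1 resembles leave-one-out arguments for stable algorithms [17]. Our lower-bound host combines the delayed verifier of [3], staggered thresholds as in [14], and soft covering [18].

## Appendix C: Formal Statements and Proofs

### C.1 Notation and standard facts

The *exact process* $Q$ draws $X\sim q$ and an independent uniform permutation $\sigma$. The state $Z_t$ reveals $X$ at $\sigma_1,\dots,\sigma_t$. Expectations are under $Q$ unless marked otherwise. The trajectory law of the plain decoder is $P$. The states form a Markov chain under both laws.

Write $\mu\cdot f=\sum_y\mu(y)f(y)$ and $d^2(\mu,\mu')=\sum_y(\sqrt{\mu(y)}-\sqrt{\mu'(y)})^2$. We use
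$$d^2\le\mathrm{KL},\qquad |(\mu-\mu')\cdot f|\le d(\mu,\mu')\sqrt{2(\mu+\mu')\cdot f^2},$$
and the Donsker–Varadhan inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^f$.

Reweighting a law by $e^\delta$ changes it by at most $\varepsilon^2/2$ in either KL direction. Every policy therefore has trajectory KL at most $\varepsilon^2L/2$. We call this the *chain-rule bound*.

Total correlation is $\mathrm{TC}(X)=\sum_iH(X_i)-H(X)$. Let $H_t=H(X_{\sigma_t}\mid Z_{t-1},\sigma)$. By symmetry of $\sigma$, this sequence is nonincreasing, and it lies in $[0,\log V]$. Given $Z_s$ and $\sigma$, the tokens revealed in steps $s+1,\dots,s+k$ have expected total correlation
$$\sum_{t=s+1}^{s+k}(H_{s+1}-H_t)\le k(H_{s+1}-H_{s+k}).\tag{2}$$
The same facts hold for the process started at any state.

### C.2 A state forgets its last token

**Lemma C.1 (Forgetting).** *Consider the exact process for any law $q$ on $\mathcal V^k$, with $k\le L$. Let $\mathbb E g(X)^2\le1$ and $G_t=\mathbb E[g(X)\mid Z_t]$. For every function $u$ on states with $|u|\le1$,*
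$$\sum_{t=1}^k\mathbb E\big[u(Z_t)(G_t-G_{t-1})\big]\lesssim\ell+\sqrt{\ell\,\mathrm{TC}(X)}.$$

Cauchy–Schwarz and orthogonality of martingale increments give only $\sqrt k$.

**Proof. Step 1: reduction to a label of small entropy.** Let $A$ be the integer nearest to $\sqrt k\,g(X)$. By the $\sqrt k$ bound, replacing $g$ by $A/\sqrt k$ changes the sum by at most $1/2$. So assume $g=A/\sqrt k$, with $\|g\|_2\le2$ and $\mathbb EA^2\le4k$.

Let $p_A$ be the mass function of $A$, and put $\iota=-\log p_A(A)$. The weights $\pi(a)=1/(4+4a^2)$ sum to less than one over the integers, and
$$\iota\le\log(4+16k)+\log^+\frac{1+A^2}{1+4k}+\log^+\frac{\pi(A)}{p_A(A)}.$$
Both ratios have mean at most one, and $(\log^+x)^2\le x$. Hence
$$H(A)\le\|\iota\|_2\lesssim\ell.\tag{3}$$

**Step 2: symmetrization over the last position.** For laws $\mu,\eta$ on $\mathcal V$, with $0/0=0$, define
$$\alpha=\frac{2(\mu-\eta)}{\mu+\eta},\qquad \Delta=\sum_y\frac{(\mu(y)-\eta(y))^2}{\mu(y)+\eta(y)},\qquad \omega=\alpha-\Delta.$$
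The identity $\mu-\eta=\mu\alpha-(\mu-\eta)^2/(\mu+\eta)$ gives $\mu\cdot\alpha=\Delta$. It follows that
$$\mu\cdot\omega=0,\qquad \mu\cdot\omega^2\le4\Delta,\qquad \|\mu-\eta-\mu\omega\|_1\le2\Delta.\tag{4}$$
Also $\Delta\le2d^2(\mu,\eta)\le2\,\mathrm{KL}(\mu\|\eta)$.

For $i\notin T$, apply these definitions to
$$\mu=\mathrm{law}(X_i\mid X_T,A),\qquad \eta=\mathrm{law}(X_i\mid X_T).$$
Write $\Delta_{i|T}$ for $\Delta$, and $\omega_{i|T}$ for $\omega$ evaluated at $X_i$. If $S=T\cup\{i\}$, then
$$\mathbb E\big[u(X_S)\big(\mathbb E[g\mid X_S]-\mathbb E[g\mid X_T]\big)\big]=\mathbb E\big[g\,(\mu-\eta)\cdot u(X_T,\cdot)\big].$$
By (4), this is at most $\mathbb E[g\,u(X_S)\,\omega_{i|T}]+2\mathbb E[|g|\Delta_{i|T}]$.

At step $t$, the revealed set $S$ is uniform of size $t$, and the last position $i$ is uniform in $S$. The factor $g\,u(X_S)$ does not depend on $i$. The first term therefore averages to at most $2\Omega_t$, where
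$$\Omega_t^2=\mathbb E\Big(\frac1t\sum_{i\in S}\omega_{i|S\setminus i}\Big)^2.$$

For the second term, condition on $A$ and $\sigma$ and sum over $t$. By the KL chain rule, the $\Delta$ terms have expected sum at most $2\,\mathrm{KL}(\mathrm{law}(X\mid A)\|q)=2\iota$. Their total contribution is at most $4\mathbb E[|g|\iota]\lesssim\ell$. It remains to bound $\sum_t\Omega_t$.

**Step 3: stability of $\omega$.** For two pairs $(\mu,\eta)$ and $(\mu',\eta')$, put $D^2=d^2(\mu,\mu')+d^2(\eta,\eta')$. We claim that
$$\mu\cdot(\omega-\omega')^2\le144D^2.\tag{5}$$
Write $(\sqrt{\mu(y)},\sqrt{\eta(y)})=r(\cos\theta,\sin\theta)$, taking $\theta=\pi/4$ if $r=0$. Then $\alpha(y)=2\cos2\theta$, so $|\alpha(y)-\alpha'(y)|\le4|\sin(\theta-\theta')|$. The quantity $r|\sin(\theta-\theta')|$ is at most the Euclidean distance between the two points. Since $\mu(y)\le r^2$, summing over $y$ gives $\mu\cdot(\alpha-\alpha')^2\le16D^2$. Moreover,
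$$|\Delta-\Delta'|=|\mu\cdot\alpha-\mu'\cdot\alpha'|\le4D+2\|\mu-\mu'\|_1\le8D.$$
The triangle inequality proves (5).

**Step 4: cross terms.** Fix distinct $i,j\in S$, and now let $T=S\setminus\{i,j\}$. Abbreviate $\omega_i=\omega_{i|S\setminus i}$ and $\omega_i'=\omega_{i|T}$, and similarly for $j$.

The variable $\omega_j'$ is a function of $(X_{S\setminus i},A)$, and $\omega_i$ has mean zero given that pair. Thus $\mathbb E\omega_i\omega_j'=0$, and likewise $\mathbb E\omega_i'\omega_j=0$. Consequently,
$$\mathbb E\,\omega_i\omega_j=\mathbb E(\omega_i-\omega_i')(\omega_j-\omega_j')-\mathbb E\,\omega_i'\omega_j'.$$
By Cauchy–Schwarz, (5), and $d^2\le\mathrm{KL}$, the first term is at most
$$144\big[I(X_i;X_j\mid X_T,A)+I(X_i;X_j\mid X_T)\big].$$
For the second, expand $(\sum_{i\notin T}\omega_i')^2\ge0$. There are $k-t+2$ indices outside $T$. Hence the average of $-\omega_i'\omega_j'$ over distinct pairs is at most the average of $\omega_i'^2$ divided by $k-t+1$.

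Define
$$\kappa_t=I(X_{\sigma_t};A\mid Z_{t-1},\sigma),\qquad I_t=I(X_{\sigma_{t-1}};X_{\sigma_t}\mid Z_{t-2},\sigma).$$
Let $I_t^A$ be $I_t$ with additional conditioning on $A$, and set $\kappa_0=I_1=I_1^A=0$. Bounding the squares by (4), we obtain
$$\Omega_t^2\lesssim\frac{\kappa_t}{t}+\frac{\kappa_{t-1}}{k-t+1}+I_t+I_t^A.$$

**Step 5: summation.** The chain rule gives $\sum_t\kappa_t=H(A)$. Since $I_t=H_{t-1}-H_t$, we have $\sum_t(k-t+1)I_t=\mathrm{TC}(X)$. Similarly,
$$\sum_t(k-t+1)I_t^A=\sum_iH(X_i\mid A)-H(X\mid A)\le\mathrm{TC}(X)+H(A).$$
Apply Cauchy–Schwarz to each of the four terms, using $\sum_{t\le k}1/t\le\ell$. This gives $\sum_t\Omega_t\lesssim\sqrt{\ell(H(A)+\mathrm{TC}(X))}$, and (3) completes the proof. ∎

### C.3 Proof of the upper bound

**Lemma C.2 (One block).** *Let $q$ be any law on $\mathcal V^k$, with $k\le L$ and $\varepsilon^2k\le1/\ell$. The plain decoder satisfies*
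$$\mathrm{KL}(\nu\|q)+\mathrm{KL}(q\|\nu)\le C_0\,\varepsilon^2\big(\ell^2+\ell\,\mathrm{TC}(X)\big)$$
*for a universal constant $C_0$.*

**Proof. Step 1: likelihood ratios.** Set
$$c_t=\mathbb E[e^{\delta(Z_t)}\mid Z_{t-1},\sigma_t],\qquad w_t=e^{\delta(Z_t)}/c_t,\qquad W_t=w_1\cdots w_t.$$
The density of $Z_t$ under $P$ relative to $Q$ is $\rho_t=\mathbb E[W_t\mid Z_t]$. The Markov property gives $\rho_t=\mathbb E[\rho_{t-1}w_t\mid Z_t]$.

For $|a|\ge1$, Hoeffding's lemma gives $\mathbb E[w_t^a\mid Z_{t-1},\sigma_t]\le e^{a^2\varepsilon^2}$. By Jensen's inequality, both $U=W_t$ and $U=\rho_t$ satisfy $\mathbb EU^a\le e^{a^2\varepsilon^2k}$. Put $r=1/(\varepsilon^2k)\ge\ell$ and $M=e^5$. Taking $a=\pm2r$ yields
$$\mathbb E[U^2\mathbf 1_{U>M}]\le e^{-r},\qquad \mathbb E[U^{-1}\mathbf 1_{U<1/M}]\le e^{-r},\qquad e^{-r}\le\min\{1/k,\ \ell\varepsilon^2\}.\tag{6}$$
The last bound uses $e^{-r}=\varepsilon^2k\,re^{-r}\le\varepsilon^2k\,\ell e^{-\ell}$ and $k\le e^\ell$.

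**Step 2: an exact expansion.** Let $\mathbb Eg(X)=0$ and $\mathbb Eg(X)^2=1$, and write $\nabla G_t=G_t-G_{t-1}$. Telescoping gives
$$\mathbb E[\rho_kg]=\sum_t\mathbb E[\rho_{t-1}w_t\nabla G_t].$$
Since $\sigma$ is independent of $X$, we have $\mathbb E[\nabla G_t\mid Z_{t-1},\sigma_t]=0$. We may therefore subtract $1/c_t$ from $w_t$.

Now $w_t-1/c_t=w_tv_t$, where $v_t=1-e^{-\delta(Z_t)}$ depends only on $Z_t$ and $|v_t|\le2\varepsilon$. With $N_t=\rho_{t-1}w_t-\rho_t$,
$$\mathbb E[\rho_kg]=\sum_t\mathbb E[\rho_tv_t\nabla G_t]+\sum_t\mathbb E[N_tv_t\nabla G_t].\tag{7}$$

**Step 3: bounding the expansion.** Conditional expectation is an orthogonal projection, so $\mathbb EN_t^2=\mathbb E\rho_{t-1}^2w_t^2-\mathbb E\rho_t^2$. Summing,
$$\sum_t\mathbb EN_t^2=\sum_t\mathbb E[\rho_{t-1}^2(w_t^2-1)]+1-\mathbb E\rho_k^2\lesssim\varepsilon^2k\le1.$$
By Cauchy–Schwarz, the second sum in (7) is $O(\varepsilon)$. By (6), so is the part of the first sum where $\rho_t>M$.

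For the remaining part, apply Lemma C.1 to $u(Z_t)=\rho_t\mathbf 1_{\rho_t\le M}\,v_t/(2\varepsilon M)$. Taking the supremum over $g$ gives
$$\mathbb E(\rho_k-1)^2\lesssim\varepsilon^2\big(\ell^2+\ell\,\mathrm{TC}(X)\big).$$
This bounds $\mathrm{KL}(\nu\|q)$. For the other direction, (6) gives
$$\mathrm{KL}(q\|\nu)\le\mathbb E\frac{(\rho_k-1)^2}{\rho_k}\le M\,\mathbb E(\rho_k-1)^2+\ell\varepsilon^2.\qquad∎$$

**Proof of Theorem 3.1.** Let $c=\min\{\log2,\ 1/(4C_0)\}$ and
$$k=\Big\lfloor\min\Big\{\sqrt{L/\log V},\ \frac{c}{\varepsilon^2\ell\log V}\Big\}\Big\rfloor.$$
If $k=0$, then $\varepsilon^2L\lesssim\Phi$ and the chain-rule bound suffices. Otherwise, let $\bar P$ and $\bar Q$ be the laws of $(Z_0,Z_k,Z_{2k},\dots,Z_L)$ under $P$ and $Q$. The last block may be shorter than $k$.

Given the state $Z_s$ at the start of a block, the block's set of positions is uniform under both laws. Condition on that set and apply Lemma C.2 to the conditional law of its tokens under $q$. Let $T_s(Z_s)$ be their total correlation, averaged over the set, and let $\mathcal T=\sum_sT_s$. The chain rule across blocks gives
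$$\begin{aligned}\mathrm{KL}(\bar Q\|\bar P)&\le C_0\varepsilon^2\big(\ell^2\lceil L/k\rceil+\ell\,\mathbb E_Q\mathcal T\big),\\ \mathrm{KL}(\bar P\|\bar Q)&\le C_0\varepsilon^2\big(\ell^2\lceil L/k\rceil+\ell\,\mathbb E_P\mathcal T\big).\end{aligned}\tag{8}$$

Put $\tau=k\log V$. By (2), $\mathbb E_Q[\sum_{s'\ge s}T_{s'}\mid Z_s]\le\tau$ at every state. In particular, $\mathbb E_Q\mathcal T\le\tau$.

To bound $\mathbb E_P\mathcal T$, we use Khas'minskii's moment argument. We have $\mathcal T^n\le n!\sum_{s_1\le\dots\le s_n}T_{s_1}\cdots T_{s_n}$, so successive conditioning gives $\mathbb E_Q\mathcal T^n\le n!\,\tau^n$. Hence $\mathbb E_Qe^{\mathcal T/(2\tau)}\le2$, and Donsker–Varadhan yields
$$\mathbb E_P\mathcal T\le2\tau\big(\mathrm{KL}(\bar P\|\bar Q)+\log2\big).$$
Since $2C_0\varepsilon^2\ell\tau\le1/2$, this KL term can be absorbed into the left side of (8). Therefore
$$\mathrm{KL}(\bar Q\|\bar P)+\mathrm{KL}(\bar P\|\bar Q)\lesssim\varepsilon^2\big(\ell^2L/k+\ell k\log V\big)\lesssim\Phi.\tag{9}$$
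Data processing proves the KL bound.

For total variation, put $x=\ell\varepsilon(L\log V)^{1/4}$, so that $\Phi\le x^2+x^4$. Use Pinsker's inequality if $x\le1$, and $\mathrm{TV}\le1$ otherwise. ∎

**Proof of Proposition 3.3.** Let $D_t$ be the KL term at step $t$, set to zero at states of probability zero under $q$. It is known before the token is drawn. Put $\zeta=\mathbb E_P\min\{1,\sum_tD_t\}$.

Let $P^\circ$ use $\tilde q$ while $D_1+\dots+D_t\le1$, and switch to $\hat q$ afterward. Then $\mathrm{KL}(P\|P^\circ)\le\zeta$. The law $P^\circ$ agrees with the perturbed decoder unless it switches, which has probability at most $\zeta+\sqrt{\zeta/2}$. Thus $\mathrm{TV}(\tilde\nu,\nu)\le3\sqrt\zeta$, and it suffices to show $\zeta\lesssim\Phi+\sum_t\mathbb E_QD_t$.

For $0\le f\le1$, we have $\mu\cdot f\le2\mu'\cdot f+2d^2(\mu,\mu')$. When $k=0$, apply this to $P$ and $Q$ with the chain-rule bound. Otherwise, for the block starting at $s$, set
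$$f_s=\mathbb E_P\Big[\min\Big\{1,\sum_{t\in\text{block}}D_t\Big\}\,\Big|\,\text{the two endpoint states}\Big].$$
Jensen's inequality, the same change of measure, and (9) give
$$\zeta\le\mathbb E_{\bar P}\min\Big\{1,\sum_sf_s\Big\}\lesssim\Phi+\sum_s\mathbb E_{\bar Q}f_s.$$
Applying (6) first to the block's endpoint density and then to its trajectory density,
$$\mathbb E_Q[f_s\mid Z_s]\le M\,\mathbb E_P[f_s\mid Z_s]+\ell\varepsilon^2\le M^2\,\mathbb E_Q\Big[\sum_{t\in\text{block}}D_t\,\Big|\,Z_s\Big]+2M\ell\varepsilon^2.$$
Sum over blocks and use $\ell\varepsilon^2L/k\lesssim\Phi$. ∎

### C.4 Proof of the lower bounds

**Proof of Theorem 3.2(a, b).** Let $p=q$ be uniform on $\{\pm1\}^L$, and let $\delta(z)$ be $\varepsilon$ times the product of the visible tokens. Write $\chi_t$ for this product at step $t$, with $\chi_0=1$. Under any policy, $\chi_1,\dots,\chi_L$ are independent with mean $\theta=\tanh\varepsilon$.

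For a deterministic policy, $x\mapsto(\chi_1,\dots,\chi_L)$ is a bijection. The divergences between $\nu$ and $q$ are therefore those between $L$ independent signs of mean $\theta$ and $L$ fair signs. This proves (a).

For any policy, $S=\sum_iX_i=\sum_t\chi_{t-1}\chi_t$ has mean at least $\theta^2L$ under $\nu$. The odd-indexed summands are independent, as are the even-indexed ones. For $\lambda>0$, Cauchy–Schwarz and Hoeffding's lemma give
$$\mathbb E_\nu e^{-\lambda S}\le e^{-\lambda\theta^2L+\lambda^2L}.$$
Under $q$, the mean of $S$ is zero and $\mathbb E_qe^{\lambda S}\le e^{\lambda^2L/2}$. Donsker–Varadhan now yields $\mathrm{KL}(q\|\nu)\ge\theta^4L/4$ and $\mathrm{KL}(\nu\|q)\ge\theta^4L/2$. ∎

**Proof of Theorem 3.2(c).** We build an exchangeable host that reveals hidden signs at fixed times. The estimate $\hat h$ accounts for each sign only after it is too late to influence it.

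**Step 1: the host.** Use $2L$ symbols, and set
$$K=\lceil4\sqrt{L\log L}\rceil,\qquad J=\lfloor L/K\rfloor,\qquad n_b=2L-bK\quad(0\le b\le J).$$
For $t\le L$, a uniform $n_b$-subset of an $n_{b-1}$-set contains $t$ given elements with probability
$$r_b(t)=\prod_{i=0}^{t-1}\frac{n_b-i}{n_{b-1}-i}.$$
Each factor is positive and at most $1-K/(2L)$. With $m_b=\lceil L^4/r_b((b-1)K)\rceil$, it follows that
$$m_br_b(t)\ge L^4\ \text{ for }t\le(b-1)K,\qquad m_br_b(t)\le2L^{-4}\ \text{ for }t\ge bK.\tag{10}$$

Build a random tree of depth $J$ with a list of symbols at each node. The root holds all $2L$ symbols. A node at depth $b-1$ has $2m_b$ children, half marked $+1$ and half marked $-1$. Each child receives an independent uniform $n_b$-subset of its parent's list.

Given the tree, the host chooses a uniform leaf and outputs a uniform sequence of $L$ distinct symbols from its list. The signs $s_1,\dots,s_J$ along the path are independent and fair. By exchangeability, under any policy that draws host tokens, the revealed symbols have the law of $(X_1,X_2,\dots)$. In this proof, $Z_t$ denotes that unguided process.

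**Step 2: the reward and its estimate.** Put $a=\min\{\varepsilon\sqrt J/4,\ 1/2\}$ and $\gamma=a/\sqrt J$. Define
$$F=1+\gamma\,\mathrm{clip}\Big(\sum_bs_b,\,-\sqrt J,\,\sqrt J\Big),\qquad F_j=\mathbb E[F\mid s_1,\dots,s_j],$$
with $F_{J+1}=F$. Then $F\in[1-a,1+a]$, $\mathbb EF=1$, and $|F_{j+1}-F_j|\le\gamma$.

Set $3^{R(x)}=2\,\mathbb E[F\mid X=x]$, so that $R\in[0,1]$. After dividing by the irrelevant factor two, $h(z)=\mathbb E[F\mid z]$.

Let $j_t=\lfloor(t-1)/K\rfloor$. Call a state *$j$-resolved* if exactly one list at depth $j$ contains all its symbols. Such a state determines $F_j$. Call a state with $t\ge1$ visible tokens *good* if it is $j_t$-resolved and $|h-F_{j_t}|\le2\gamma$.

Define $\hat h=F_{j_t}$ on good states and $\hat h=h$ elsewhere. Both functions are at least $1/2$, so $|\delta|\le4\gamma\le\varepsilon$ everywhere.

**Step 3: early signs are determined.** In this step and the next, probabilities also average over the tree. A state is $j$-resolved unless its symbols lie in the list of a sibling of some node on the true path, at depth at most $j$. Given the parent's list, sibling lists are independent of $X$. By (10),
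$$\Pr(Z_{t-1}\text{ is not }j_t\text{-resolved})\le4JL^{-4}.$$
The same bound holds for the event that $X$ is not $J$-resolved.

**Step 4: late signs are hidden.** Fix $t$, write $j=j_t$, and suppose $j\le J-2$. Let $P_b$ be the joint law of all signs and $t$ distinct uniform symbols from the list at depth $b$ on the path. The true law is $P_J$.

Condition on the node at depth $b-1$ and on all signs. The density of $P_b$ relative to $P_{b-1}$ is the number of children of sign $s_b$ whose lists contain the symbols, divided by $m_br_b(t)$. Over the random lists, this number is $\mathrm{Binomial}(m_b,r_b(t))$. For $b\ge j+2$, (10) therefore gives $\mathbb E\|P_b-P_{b-1}\|_1\le L^{-2}$.

Under $P_{j+1}$, the conditional mean of $F-F_{j+1}$ given the symbols is zero. Since $|F-F_{j+1}|\le2a$,
$$\mathbb E\big|\mathbb E[F-F_{j+1}\mid Z_t,\text{tree}]\big|\le2aJL^{-2}.$$
This is trivially true for $j\ge J-1$ as well. By Markov's inequality, the inner mean exceeds $\gamma$ in absolute value with probability at most $2J^{3/2}L^{-2}$. Outside that event, a $j$-resolved $Z_t$ is good.

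Let $\mathcal E_t$ be the event that $Z_{t-1}$ is not $j_t$-resolved or $Z_t$ is not good. Since $J\le\sqrt L$, we can fix a tree for which
$$\Pr(X\text{ is not }J\text{-resolved})+\sum_t\Pr(\mathcal E_t)=O(L^{-1/4}).$$

**Step 5: guidance has almost no effect.** If $Z_{t-1}$ is $j_t$-resolved, all its good one-token extensions have the same value of $\hat h$. For a positive $f$ and any constant $c>0$, reweighting $\mu$ by $f$ moves it by at most $\mu\cdot|f/c-1|$ in total variation. Since $\hat h\in[1-a,1+a]$,
$$\mathrm{TV}\big(\hat q_i(\cdot\mid Z_{t-1}),\,p_i(\cdot\mid Z_{t-1})\big)\le4a\Pr(\mathcal E_t\mid Z_{t-1}).$$
Couple the guided and unguided processes step by step, using the same policy. The unguided output has law $p$, so $\mathrm{TV}(\nu,p)=O(aL^{-1/4})$.

On the other hand, $\mathrm{TV}(q,p)=\frac12\mathbb E_p|h(X)-1|$, and $h(X)=F$ whenever $X$ is $J$-resolved. The Paley–Zygmund inequality gives $\Pr(|\sum_bs_b|\ge\sqrt J/2)\ge3/16$. Thus $\mathrm{TV}(q,p)\gtrsim a$ for large $L$, and the triangle inequality proves (c).

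**The minimax rate.** By Pinsker's inequality, (c) gives both KL divergences $\gtrsim\min\{1,\varepsilon^2J\}$. If $\varepsilon^2J>1$, then $\varepsilon^4L\ge\varepsilon^4J^2\ge\varepsilon^2J$. So (b) and (c) together give a worst-case error $\gtrsim\varepsilon^2J+\varepsilon^4L$. Theorem 3.1 matches this up to logarithmic factors. ∎

### C.5 Proof of the averaging theorem

If $k=0$, the chain-rule bound suffices. Otherwise, we bound the trajectory KL from $Q$. The first block costs at most $\varepsilon^2k/2$.

Fix a later step $t$, with $s+k<t\le s+2k$. Put $i=\sigma_t$, $Y=X_i$, and $\lambda_t=H_{s+1}-H_t$. For $0\le u\le k$, define
$$q_u=q_i(\cdot\mid Z_{s+u}),\qquad \delta_u(y)=\delta(Z_{s+u}^{i,y}),\qquad \xi_u=\delta_u-q_u\cdot\delta_u,$$
with $\delta=0$ off the support. For an integer interval $I\subseteq[0,k)$, let $\Xi_I=\sum_{u\in I}\xi_u$. Write $\bar\xi=\Xi_{[0,k)}/k$ and $\bar q=\frac1k\sum_{u<k}q_u$.

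**Step 1: the cost of one step.** We have $\pi_t\propto e^{\bar\xi}\prod_{u<k}q_u^{1/k}$. By the AM–GM inequality, the normalizer is at most $\bar q\cdot e^{\bar\xi}$. Using $\log x\le x-1$, the KL cost of step $t$ is
$$\mathbb E[-\log\pi_t(Y)]-H_t\le\lambda_t+\mathbb E\big[q_k\cdot(e^{\bar\xi}-1-\bar\xi)\big]+\mathbb E\big[(\bar q-q_k)\cdot(e^{\bar\xi}-1)\big].$$
Here $|\bar\xi|\le2$, and pointwise
$$|\bar q-q_k|\le2\sqrt{q_k}\,|\sqrt{\bar q}-\sqrt{q_k}|+(\sqrt{\bar q}-\sqrt{q_k})^2.$$
By convexity, $\mathbb Ed^2(\bar q,q_k)\le\frac1k\sum_u\mathbb E\,\mathrm{KL}(q_k\|q_u)\le\lambda_t$. The cost is therefore
$$\lesssim\lambda_t+\mathbb E\bar\xi(Y)^2\le\lambda_t+\Gamma/k,\qquad \Gamma:=\max_I\frac{\mathbb E\,\Xi_I(Y)^2}{|I|}.\tag{11}$$

For $I=[a,b)$, write $m_I=q_b\cdot\Xi_I$. Expanding the square gives
$$\mathbb E\,\Xi_I(Y)^2\le\varepsilon^2|I|+2\sum_{v\in I}\Big(\mathbb E[\Xi_{[a,v)}(Y)\,\delta_v(Y)]+\varepsilon\,\mathbb E|m_{[a,v)}|\Big).\tag{12}$$

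**Step 2: correlations between errors.** For $u<v$, the triple $(Z_{s+u},Z_{s+u}^{i,Y},Z_{s+v}^{i,Y})$ has the same law as $(Z_{s+u},Z_{s+u+1},Z_{s+v+1})$.

Condition on $Z_{s+a}$ and on the set of positions revealed in steps $s+a+1,\dots,s+v+1$. Let $G$ be the conditional-expectation martingale of $g=\delta(Z_{s+v+1})$ under this conditioning. Then
$$\mathbb E[\xi_u(Y)\delta_v(Y)]=\mathbb E\big[\delta(Z_{s+u+1})(G_{s+u+1}-G_{s+u})\big].$$
Sum over $u\in[a,v)$ and apply Lemma C.1. By (2), the expected total correlation involved is at most $k\lambda_t$. Hence
$$\mathbb E[\Xi_{[a,v)}(Y)\,\delta_v(Y)]\lesssim\varepsilon^2(\ell+k\lambda_t).$$

**Step 3: drift of the centering.** Split an interval $[a,b)$ at its midpoint $c$. Then
$$m_{[a,b)}=m_{[a,c)}+m_{[c,b)}+(q_b-q_c)\cdot\Xi_{[a,c)}.$$
Given $\sigma$, the function $\Xi_{[a,c)}$ is known by step $s+c$. So $q_b\cdot\Xi_{[a,c)}^2$ and $q_c\cdot\Xi_{[a,c)}^2$ have the same mean, which is at most $\Gamma(b-a)$. The Hellinger inequality in C.1 gives
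$$\mathbb E\big|(q_b-q_c)\cdot\Xi_{[a,c)}\big|\le2\sqrt{\Gamma\,(b-a)\,(H_{s+a+1}-H_{s+b+1})}.$$
The same bound holds for a singleton, where $m_{\{a\}}=(q_{a+1}-q_a)\cdot\xi_a$.

Split recursively. The intervals at each depth are disjoint, so by Cauchy–Schwarz each depth contributes at most $2\sqrt{\Gamma k\lambda_t}$. There are $O(\ell)$ depths, and thus $\mathbb E|m_I|\lesssim\ell\sqrt{\Gamma k\lambda_t}$.

**Step 4: summation.** Substituting in (12) gives
$$\Gamma\lesssim\varepsilon^2(\ell+k\lambda_t)+\varepsilon\ell\sqrt{\Gamma k\lambda_t},$$
so $\Gamma\lesssim\varepsilon^2\ell^2(1+k\lambda_t)$. Telescoping gives $\sum_t\lambda_t\le2k\log V$. By (11) and data processing,
$$\mathrm{KL}(q\|\nu)\lesssim\ell^2\big(\varepsilon^2L/k+k\log V\big)\lesssim\ell^2\varepsilon\sqrt{L\log V}.$$
This proves Theorem 3.4. ∎

### C.6 Proof of the order-only corollary

Each masked position is accepted independently with probability exactly $1/B$, and an accepted token at position $i$ has law $\hat q_i(\cdot\mid z)$. Given that some position is accepted, the committed position is uniform. The move is then exactly a step of the plain decoder.

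Couple the two decoders until the first step with no acceptance, and run them separately afterward. If $n$ masks remain at that step, the outputs differ in at most $n$ positions. The probability of such a step with $n\ge m$ is at most
$$\sum_{n\ge m}(1-1/B)^n\le Be^{-m/B}.$$
Finally, couple the plain decoder's output optimally with $q$ and apply Theorem 3.1. This proves Corollary 3.5. ∎
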